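\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{proposition}{{\sc Proposition}}
\newtheorem{corollary}{{\sc Corollary}}
\def\eproof{\hbox{\hskip3pt\vrule width4pt height8pt depth1.5pt}}
\def\E{{\mathrm{E}}}
\def\eps{\varepsilon}

\begin{document}

\title{When Does the Friendship Paradox Amplify Average Behavior on Every Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{jackson2019} showed that the friendship paradox raises activity in games of strategic complements when people treat their friends' behavior as the norm. His comparison with the true population norm assumes that a person's degree says nothing about her friends' degrees. I ask when average activity rises on every undirected network, whatever the degree correlations and whatever agents know about the network. Tastes are private and independent of the network. An agent's mean action is a positive, increasing, smooth function $f$ of the expected total action $s$ of her friends. Suppose that the curvature $sf''/f'$ is at most $1$, and is at least $\eps-1$ wherever the elasticity $\eps$ of $f$ is below $1$. Then, unless all degrees are equal, every equilibrium has a strictly higher average action than the lowest equilibrium with correct perceptions. The constant $1$ cannot be raised: a response $\theta+as^\gamma$ with positive parameters is amplified on every network if and only if $\gamma\le2$. For convex or concave $f$, I give a necessary and sufficient condition. Every bounded or logarithmic response admits networks on which the paradox lowers average behavior.

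\textsc{JEL Classification Codes:} C72, D85, Z13

\textsc{Keywords:} Friendship Paradox, Social Norms, Games on Networks, Degree Correlation, Nonlinear Best Responses
\end{abstract}

\section{Introduction}

People learn what is normal by watching their friends, and friends are better connected than the population from which they come \citep{feld1991}. \citet{jackson2019} turned this observation into a theory of inflated norms. With complementarities, well-connected people do more of an activity. They are also seen more often, so others overestimate the norm and do more in response. His first main result is that in a linear-quadratic game everybody does more when responding to friends than when responding to the whole society.\footnote{This is Proposition 1 in the November 2017 version of his paper, whose numbering I use. \citet{charness2026} find such an increase in a laboratory experiment on two fixed networks, with a different payoff function.}

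That result assumes that all agents draw their friends from the same degree-weighted distribution. Everyone then makes the same error, and complementarities can only enlarge it. On an actual network the errors have both signs. A hub surrounded by peripheral agents underestimates the norm, as does a member of a sparse community. Each error feeds into the behavior of others, and whether the upward errors prevail depends on how strongly different people react.

This paper shows that the answer is governed by the curvature of the response to social exposure. Within an explicit range of curvatures, average behavior rises on every undirected network with unequal degrees, under any information about the network. Responses that accelerate or saturate too quickly can reverse the effect.

\subsection{An Example in Which the Paradox Lowers Behavior}\label{example}

Split a population into trios, each consisting of a center linked to two ends. An agent with $d$ friends who takes the norm to be $z$ chooses the action $1+a(dz)^\gamma$, where $\gamma>0$ and $a>0$ is small. If agents take the average among their friends as the norm, the lowest equilibrium is
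\[
x_{center}=1+a2^\gamma+a^2\gamma2^\gamma+O(a^3),\qquad x_{end}=1+a+a^2\gamma2^\gamma+O(a^3).
\]
If they instead respond to the true average $m$, then $m=1+aHm^\gamma$ with $H=(2^\gamma+2)/3$. The lowest solution is $m=1+aH+a^2\gamma H^2+O(a^3)$. The effect of the paradox on average behavior is therefore
\[
\frac{x_{center}+2x_{end}}{3}-m=\frac{\gamma}{9}\,(2^\gamma-1)(4-2^\gamma)\,a^2+O(a^3).
\]

Two things follow. First, $x_{end}<m$, so the centers do {\sl less} when they respond to their friends. This is so even in the linear case $\gamma=1$. An agent-by-agent comparison thus cannot extend to all networks, and I compare averages.

Second, the average falls when $\gamma>2$. Two thirds of the population overestimate the norm, and the mean error is positive. But the centers are so much more responsive than the ends that their underestimate dominates.

\subsection{The Contribution and Earlier Work}

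The main result, Proposition \ref{main}, gives a curvature condition under which average behavior is amplified on all networks. It needs no bound on the strength of the interaction, on degrees, or on their correlation. It covers linear responses, all responses $\theta+as^\gamma$ with $0<\gamma\le2$, and Jackson's game with the quadratic cost replaced by any power cost of exponent at least $3/2$. In particular, the threshold $\gamma=2$, found above for trios with weak interactions, is the threshold for all networks at all strengths.

I then turn to converses. Proposition \ref{test} characterizes the convex and the concave responses that are amplified on every network. Proposition \ref{necessary} shows that both curvature bounds become necessary as the elasticity of the response tends to zero, and that bounded responses always fail on some network.

Several earlier results are close. Proposition 5 of \citet{jackson2019} allows general supermodular payoffs. It compares each agent's own pool of potential friends with the degree-weighted version of that pool, and requires beliefs to be monotone in degree. When the pool is the whole population, this again excludes degree correlation.\footnote{That proposition allows multidimensional actions and aggregators other than sums, and my results do not subsume it. For degree-based games, including the role of convexity when the degree distribution is spread out, see \citet{jacksony2007} and \citet{galeotti2010}.} \citet{chaudhuri2026} solve the linear-quadratic game under general information about the network and study how degree correlation affects the level and dispersion of actions. \citet{frick2022} study agents who neglect assortative matching. \citet{belhaj2014} allow nonlinear responses on a fixed network, and examine uniqueness, centrality and comparative statics.

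For a linear response on a commonly known network, actions are Katz--Bonacich centralities \citep{ballester2006}. In that case the comparison of averages is equivalent to the friendship paradox for Katz centrality, which was studied by \citet{higham2019} and proved in general by \citet[Corollary 3.1]{higham2025}. \citet{hazra2025} prove the version in which each agent first averages over her own friends. These arguments use the linearity of the equilibrium equations. To my knowledge, no comparison valid on all networks was previously available for nonlinear responses.

\section{A Model with Arbitrary Networks and Information}

\subsection{Agents and Positions}

An {\sl environment} consists of a finite set of {\sl positions} $k$, population shares $p_k>0$ summing to one, and link masses $w_{kl}=w_{lk}\ge0$. The (weighted) degree of position $k$ is
\[
d_k=\frac1{p_k}\sum_l w_{kl},
\]
which I take to be positive. Write $\E[x]=\sum_kp_kx_k$ for a population average and $\widetilde\E[x]=\E[dx]/\E[d]$ for the average at the end of a random link. The definition includes the following cases.

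\begin{itemize}
\item {\sl A commonly known network} $g$ on $n$ agents, with weight $\omega>0$ on each link. Positions are agents, $p_i=1/n$ and $w_{ij}=\omega g_{ij}/n$.
\item {\sl Jackson's random network} with degree distribution $P$. Positions are degrees, $p_d=P(d)$ and $w_{dd'}=dP(d)\,d'P(d')/\E[d]$.
\item {\sl Any common prior over undirected networks}, with each agent observing a finite-valued signal that includes her degree. A position is a pair $(i,\sigma)$ of an agent and a signal of positive probability. Its share is $\Pr(i\text{ sees }\sigma)/n$, and
\[
w_{(i,\sigma),(j,\sigma')}=\frac\omega n\Pr(g_{ij}=1,\ i\text{ sees }\sigma,\ j\text{ sees }\sigma').
\]
\end{itemize}
Treating agent--signal pairs as the nodes of a larger network is a standard device; see \citet{golub2020}.

\subsection{Responses to Exposure}

Each agent privately observes a taste $\theta$. Tastes are i.i.d.\ and independent of the network and the signals. An agent's {\sl exposure} $s$ is her degree times the norm that she perceives, and her best response is $b(\theta,s)$. In the linear-quadratic game $b(\theta,s)=(\theta+as)/c$.\footnote{Responding to expected exposure is Bayesian optimal whenever payoffs are affine in friends' total action. With a known network and a common taste, it is optimal for any payoff that depends on others through that total. In other cases it describes agents who act on a point forecast. An additive externality from society-wide behavior does not affect choices and is omitted.}

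Only the {\sl mean response} $f(s)$, the expectation of $b(\theta,s)$ over tastes, matters for averages. Throughout, $f:[0,\infty)\to(0,\infty)$ is continuous, is twice continuously differentiable with $f'>0$ on $(0,\infty)$, and satisfies $sf'(s)\to0$ as $s\to0$. Its {\sl elasticity} and {\sl curvature} are
\[
\eps(s)=\frac{sf'(s)}{f(s)},\qquad \kappa(s)=\frac{sf''(s)}{f'(s)}.
\]
Let $\bar r=\inf\{s>0:\eps(s)\ge1\}\in(0,\infty]$. For linear and concave responses, $\bar r=\infty$.

\subsection{Two Games}

In the {\sl friend game}, agents perceive the norm to be the expected action of one of their friends. If $x_k$ is the mean action in position $k$, an equilibrium satisfies
\begin{equation}\label{friend}
x_k=f(s_k),\qquad s_k=\frac1{p_k}\sum_lw_{kl}x_l ,
\end{equation}
and the perceived norm is $z_k=s_k/d_k$. As in Jackson's paper, agents may really care about their friends, or may care about society and mistake their friends for a fair sample.

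In the {\sl society-wide game}, agents keep their degrees but respond to the true average $m$. An equilibrium is a fixed point of
\[
T(m)=\sum_kp_kf(d_km).
\]
Let $m^{soc}$ be the lowest fixed point, with $m^{soc}=\infty$ if there is none. This is the equilibrium reached by best responses starting from inactivity. It is the only one when $\bar r=\infty$, since $T(m)/m$ is then strictly decreasing. Because $T$ is continuous and $T(0)>0$,
\begin{equation}\label{super}
T(m)\le m\ \Rightarrow\ m^{soc}\le m,\qquad T(m)<m\ \Rightarrow\ m^{soc}<m.
\end{equation}

Call $f$ {\sl amplifying} if $\E[x]\ge m^{soc}$ for every environment and every equilibrium $x$ of its friend game.

\section{Amplification on Every Network}

\subsection{Comparing Average Behavior}

The curvature condition is
\begin{equation}\label{C}
\kappa(s)\le1\ \text{ for all }s>0,\qquad\text{and}\qquad \kappa(s)\ge\eps(s)-1\ \text{ whenever }\eps(s)<1. \tag{C}
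\end{equation}
The first part says that the marginal response grows at most in proportion to exposure. Since $s\eps'=\eps(1+\kappa-\eps)$, the second part says that the elasticity does not fall while it is below one.

\begin{proposition}\label{main}
[Amplification with Arbitrary Networks and Information] \ Suppose that $f$ satisfies \eqref{C}. Take any environment and any equilibrium $x$ of the friend game. Then the society-wide game has an equilibrium, and
\[
\E[x]\ \ge\ m^{soc}.
\]
The inequality is strict unless all positions have the same degree.
\end{proposition}

Condition \eqref{C} holds for every convex $f$ with $\kappa\le1$. It also holds for
\[
f(s)=\theta+\textstyle\sum_{j=1}^Ja_js^{\gamma_j},\qquad \theta,a_j>0,\quad 0<\gamma_j\le2,
\]
which can be concave at low exposures and convex at high ones. A third example is the payoff $\theta x+axs-cx^\nu/\nu$ with $a,c>0$, $\nu\ge3/2$, and bounded nonnegative tastes with positive mean. There $b(\theta,s)=((\theta+as)/c)^{1/(\nu-1)}$.\footnote{In the last two examples, $f$ is a sum or mixture of functions $\phi$ such that $s\phi''\le\phi'$ and $\phi(e^u)$ is log-convex in $u$. Both properties are preserved under mixing, and the second means that the elasticity is nondecreasing.}

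The proposition follows from an inequality that ties the society-wide response to the equilibrium of the friend game.

\begin{lemma}\label{key}
[Responding to a Common Norm] \ Suppose that $f$ satisfies \eqref{C}, and let $x$ be an equilibrium of the friend game in any environment. For every finite $r\in(0,\bar r]$, with $m=f(r)$,
\begin{equation}\label{keyineq}
T(m)-m\ \le\ \bigl(1-\eps(r)\bigr)\bigl(\E[x]-m\bigr).
\end{equation}
The inequality is strict unless $d_k=r/m$ for all $k$.
\end{lemma}

One can always choose $r$ so that the right side vanishes, and then \eqref{super} applies.

To prove the lemma, I bound each agent's contribution to \eqref{keyineq} by a convex function, which allows it to be divided among her links. Each link then receives one term from each end, and I show that the two terms have a nonpositive sum.\footnote{Pairing the two ends of a link is the usual way to prove friendship paradoxes; see Lemma 1 of \citet{jackson2019} and \citet{cantwell2021}. Reducing an inequality over all graphs to a local one is also familiar in extremal combinatorics, for instance in \citet{sah2020}. The new steps are the convex bound and the inequality for a single link.} The hardest links join an agent above the norm to one below it, as in the trios. The bound $\kappa\le1$ keeps the reaction of the more active end from outweighing that of the other.

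\subsection{Comparing Perceptions}

Jackson's proposition also says that friends do more than the population does. This part needs no curvature condition, provided that exposures do not exceed $\bar r$.

\begin{proposition}\label{perception}
[Overestimated Norms] \ Let $x$ be an equilibrium of the friend game with $s_k\le\bar r$ for all $k$. Then $\E[z]\ge\E[x]$, strictly if some link joins positions of different degrees. Also $\widetilde\E[x]\ge\E[x]$, strictly if degrees are not all equal.
\end{proposition}

For a linear response on a known network, these are the two Katz paradoxes of \citet{hazra2025} and \citet{higham2025}.

Thus, if \eqref{C} holds and $\bar r=\infty$, then
\[
\widetilde\E[x]>\E[x]>m^{soc}
\]
at any equilibrium of any environment with unequal degrees. In Jackson's environment $z_k=\widetilde\E[x]$ for every $k$. Everyone there perceives a norm above $m^{soc}$, and so his Proposition 1 is recovered in full, including its comparison for each taste and degree.

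\section{The Limits of Amplification}

\subsection{An Exact Test}

For $r\in(0,\bar r)$, $m=f(r)$ and $s,t>0$, define
\[
G_r(s,t)=\frac{f\bigl(ms/f(t)\bigr)-m-\bigl(1-\eps(r)\bigr)\bigl(f(s)-m\bigr)}{sf(s)}.
\]
An agent with exposure $s$ whose friends all have exposure $t$ must have degree $s/f(t)$. The numerator is her contribution to the difference between the two sides of \eqref{keyineq}. Consider the condition
\begin{equation}\label{P}
G_r(s,t)+G_r(t,s)\le0\qquad\text{for all }r\in(0,\bar r)\text{ and }s,t>0. \tag{P}
\end{equation}

\begin{proposition}\label{test}
[A Characterization for Convex and Concave Responses]
\begin{enumerate}
\item[(i)] If \eqref{P} fails, then there is a commonly known network with a common link weight whose friend game has an equilibrium with $\E[x]<m^{soc}<\infty$. It can be taken to be the disjoint union of one complete bipartite graph and cliques of a single size.
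\item[(ii)] A convex or concave $f$ is amplifying if and only if \eqref{P} holds. For concave $f$ it is enough to check \eqref{P} at $s=t$.
\end{enumerate}
\end{proposition}

For convex or concave responses, then, any failure already occurs with full information and at most three distinct degrees. The failure in (i) is not a matter of equilibrium selection. Best responses are increasing, so the friend game has a lowest equilibrium, and its average is also below $m^{soc}$.

\subsection{Necessary Curvature and Growth}

\begin{proposition}\label{necessary}
[Necessary Conditions] \ Suppose that $f$ is amplifying. Then:
\begin{enumerate}
\item[(i)] At every exposure in $(0,\bar r)$,
\[
-\frac{1-\eps}{1-\eps/2}\ \le\ \kappa\ \le\ \frac{1+\eps}{1+\eps/2}.
\]
\item[(ii)] There is $c_0>0$ such that $f(s)\ge\exp\bigl(c_0\sqrt{\log s}\bigr)$ for all large $s$.
\end{enumerate}
\end{proposition}

As $\eps\to0$, the necessary range in (i) and the sufficient range in \eqref{C} both become $-1\le\kappa\le1$.

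By (ii), no bounded response is amplifying, and neither is $\theta+a\log(1+s)$. This covers binary choices, where $f$ is a probability of participation. For concave responses of this kind, Proposition \ref{perception} still implies that the mean perceived norm is at least the true one on every network. Overestimation of the norm and amplification of behavior are therefore separate phenomena.

Together, Propositions \ref{main} and \ref{necessary} give exact thresholds.

\begin{corollary}\label{threshold}
[The Quadratic Threshold]
\begin{enumerate}
\item[(i)] For $\theta,a,\gamma>0$, the response $\theta+as^\gamma$ is amplifying if and only if $\gamma\le2$.
\item[(ii)] Let $h$ satisfy the standing assumptions on responses, except that $h(0)=0$ is allowed. Suppose that $h$ is convex or has nondecreasing elasticity. Then $\theta+h$ is amplifying for every $\theta>0$ if and only if $sh''(s)\le h'(s)$ for all $s>0$.
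\end{enumerate}
\end{corollary}

\section{Concluding Remarks}

\subsection{Summary}

When everyone samples friends from the same distribution, complementarity is enough for the friendship paradox to raise behavior. On general networks it is not enough, even for the average. Condition \eqref{C} restores the conclusion for the average, and it can be checked without any knowledge of the network or of what people know about it.

\subsection{Policy Implications and Open Questions}

\citet{jackson2019} uses his model to explain campaigns that publicize true rates of drinking. Suppose that a campaign announces $\E[x]$ and that people respond to this figure, so that the new average is $T(\E[x])$. If \eqref{C} holds and $\bar r=\infty$, Lemma \ref{key} shows that the average falls at once on every network with unequal degrees. Repeated announcements then lower it monotonically to $m^{soc}$. On the networks built in the proof of Proposition \ref{test}(i), the same truthful announcement raises the average.

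Some questions remain open. For responses that violate \eqref{C} and are neither convex nor concave, I have shown that \eqref{P} is necessary but not that it is sufficient. I have also not extended Jackson's welfare rankings or his analysis of endogenous degrees. The latter would require tastes to be correlated with positions.

\section*{Appendix}

Given an equilibrium of the friend game, all $x_k$ and $s_k$ are positive. Set
\[
D_k=\frac{s_k}{x_k},\qquad Q_{kl}=\frac{w_{kl}x_l}{p_ks_k}.
\]
By \eqref{friend},
\begin{equation}\label{ident}
\sum_lQ_{kl}=1,\qquad d_k=s_k\sum_l\frac{Q_{kl}}{x_l},\qquad p_k(D_k-d_k)=\sum_lw_{kl}\frac{x_l-x_k}{x_k}.
\end{equation}
Note also that $s/f(s)$ is strictly increasing for $s\le\bar r$.

Given $r$ and $m=f(r)$, we may {\sl normalize} by replacing $f(u)$ with $f(ru)/m$, and $(x,s,w)$ with $(x/m,\,s/r,\,wm/r)$. This preserves \eqref{friend}, \eqref{C}, \eqref{keyineq} and the sign in \eqref{P}, and it makes $r=m=1$.

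\bigskip
\noindent{\bf Proof of Lemma \ref{key}}:
Normalize so that $r=f(1)=1$. Let $\eta=\eps(1)\in(0,1]$ and $\lambda=1-\eta$. The claim is that
\begin{equation}\label{goal}
\sum_kp_k\bigl[f(d_k)-1-\lambda(x_k-1)\bigr]\le0,
\end{equation}
with equality only if every $d_k=1$.

\medskip
\noindent{\sl Step 1: Consequences of \eqref{C}.}
Since $\eps'\ge0$ wherever $\eps<1$, the function $\min\{\eps,1\}$ is nondecreasing. As $1\le\bar r$, we have $\eps\le\eta$ on $(0,1]$ and $\eps\ge\eta$ on $[1,\infty)$. Integrating gives
\begin{equation}\label{power}
f(uv)\le f(u)v^\eta\quad\text{whenever $uv$ lies between $1$ and $u$.}
\end{equation}
In particular $f(u)\ge u^\eta$ for all $u>0$.

Next, $\kappa\le1$ means that $\psi(u)=f(\sqrt u)$ is concave. Its tangent lines give
\begin{equation}\label{tangent}
f(uv)\le f(u)+\eps(u)f(u)\,\frac{v^2-1}2\qquad\text{for all }u,v>0.
\end{equation}
Since $\psi$ is concave and $\psi(0)>0$, the ratio $f(u)/u^2$ is decreasing.

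\medskip
\noindent{\sl Step 2: A convex bound.}
Fix $s\ne1$ and let $x=f(s)$. The points $1$ and $1/x$ divide $(0,\infty)$ into three intervals:
\[
\begin{array}{llll}
J_0=[1/x,1],&J_1=(0,1/x],&J_2=[1,\infty)&\text{if }s>1,\\[2pt]
J_0=[1,1/x],&J_1=[1/x,\infty),&J_2=(0,1]&\text{if }s<1.
\end{array}
\]
Define
\[
\Phi_s(v)=\begin{cases}
\eta(xv-1),&v\in J_0,\\[2pt]
\eta(x^2v^2-1)/2,&v\in J_1,\\[2pt]
(x-1)\Bigl[\eta+\dfrac{s^2(v^2-1)}{s^2-1}\Bigr],&v\in J_2.
\end{cases}
\]
For $s=1$ use the $J_1$ formula everywhere, so that $\Phi_1(v)=\eta(v^2-1)/2$. I claim that $\Phi_s$ is convex and that
\begin{equation}\label{major}
f(sv)-1-\lambda(x-1)\le\Phi_s(v)\qquad\text{for all }v>0.
\end{equation}
For $s=1$ this is \eqref{tangent}, so let $s\neq1$.

Each piece is convex, and the pieces agree at the junctions. At $v=1/x$ both slopes equal $\eta x$. At $v=1$ the $J_2$ piece has slope $2s^2(x-1)/(s^2-1)$. Here $(x-1)/(s^2-1)$ is the slope of the chord of $\psi$ between $1$ and $s^2$, and $2s^2\psi'(s^2)=\eps(s)x$. If $s>1$, concavity shows that the $J_2$ slope is at least $\eps(s)x\ge\eta x$, and $J_2$ lies to the right of $J_0$. If $s<1$, that slope is at most $\eps(s)x\le\eta x$, and $J_2$ lies to the left. Hence $\Phi_s$ is convex.

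Now check \eqref{major} on each interval.

On $J_0$, suppose first that $sv$ lies between $1$ and $s$. Then \eqref{power} gives $f(sv)\le xv^\eta\le x(\lambda+\eta v)$, which is \eqref{major}. This always applies when $s<1$, because $x\ge s^\eta\ge s$. The remaining possibility is $s>1$ and $sv<1$. Then the left side of \eqref{major} is negative and the right side is nonnegative.

On $J_1$, write $D=s/x$ and $\rho=xv$, so that $sv=D\rho$. The case $v=1/x$, just proved, gives $f(D)\le1+\lambda(x-1)$. If $s<1$, then $D\le1$, so $\eps(D)f(D)\le\eta$, and $\rho\ge1$. If $s>1$ and $D\ge1$, then $\eps(D)f(D)\ge\eta$ and $\rho\le1$. In both cases \eqref{tangent} gives
\[
f(D\rho)\le f(D)+\eta(\rho^2-1)/2,
\]
and \eqref{major} follows. If $s>1$ and $D<1$, then $f(D\rho)\le f(\rho)\le1+\eta(\rho^2-1)/2$, which suffices because $x>1$.

On $J_2$, the point $(sv)^2$ is not strictly between $1$ and $s^2$. A concave function lies below the extension of a chord, so
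\[
f(sv)\le1+(x-1)\frac{s^2v^2-1}{s^2-1}.
\]
This rearranges to \eqref{major}.

\medskip
\noindent{\sl Step 3: Reduction to a single link.}
For $s,t>0$ write $x=f(s)$ and $y=f(t)$, and define the symmetric function
\[
B(s,t)=\frac ys\,\Phi_s(1/y)+\frac xt\,\Phi_t(1/x).
\]
By \eqref{ident}, \eqref{major}, Jensen's inequality and the symmetry of $w$,
\begin{equation}\label{links}
\sum_kp_k\bigl[f(d_k)-1-\lambda(x_k-1)\bigr]\le\sum_{k,l}p_kQ_{kl}\Phi_{s_k}(1/x_l)=\frac12\sum_{k,l}w_{kl}B(s_k,s_l).
\end{equation}
Clearly $B(s,s)=0$. Steps 4 and 5 show that $B(s,t)<0$ whenever $s>t$, which proves \eqref{goal}.

\medskip
\noindent{\sl Step 4: Both ends on the same side of the norm.}
If $1\le t<s$, the $J_0$ formula applies to $\Phi_s(1/y)$ and the $J_1$ formula to $\Phi_t(1/x)$. Thus
\[
B(s,t)=\frac{\eta(x-y)}t\left[\frac ts-\frac{1+y/x}2\right].
\]
This is negative, since $y/x\ge(t/s)^2$ by Step 1 and $1+(t/s)^2>2t/s$.

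If $t<s\le1$, the two formulas exchange roles, and
\[
B(s,t)=\frac{\eta(x-y)}s\left[\frac{1+x/y}2-\frac st\right].
\]
This is negative, since $s/t>1$ and \eqref{power} gives $x/y\le(s/t)^\eta\le s/t$.

\medskip
\noindent{\sl Step 5: Ends on opposite sides of the norm.}
Let $t<1<s$. The $J_2$ formula applies at both ends. It gives $B(s,t)=-(x-1)(1-y)R(x,y)$, where
\[
R(x,y)=\frac{\eta x}{t(x-1)}+\frac{t(1+1/x)}{1-t^2}-\frac{\eta y}{s(1-y)}-\frac{s(1+1/y)}{s^2-1}.
\]
Hold $s$ and $t$ fixed, and regard $x>1$ and $y\in(0,1)$ as free variables. Then $R$ is decreasing in $x$ and concave in $y$. Put $\beta=\eta/2$ and $\alpha=1-\beta$. By \eqref{tangent} at $u=1$, and since $f(t)\ge t^\eta\ge1/(\lambda+\eta/t)$, the actual values satisfy
\[
x\le x^+:=\alpha+\beta s^2,\qquad y^-:=\frac1{\lambda+\eta/t}\ \le\ y\ \le\ y^+:=\alpha+\beta t^2.
\]
It is therefore enough to show that $R(x^+,y^+)>0$ and $R(x^+,y^-)>0$.

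\smallskip
(a) Let $x=x^+$ and $y=y^+$. Then $x-1=\beta(s^2-1)$ and $1-y=\beta(1-t^2)$, so
\begin{equation}\label{quad}
\frac{(x-1)(1-y)}\beta\,R=\eta\,\frac{sx+ty}{st}+\lambda(sy+tx)-\frac{sx+ty}{xy}.
\end{equation}
Set $\pi=st$, $M=\alpha+\beta\pi$ and $N=\alpha+\beta(s^2-st+t^2)$. Then $N>M$, and
\[
sx+ty=(s+t)N,\qquad sy+tx=(s+t)M,\qquad xy=\alpha N+\beta\pi M.
\]
So \eqref{quad} is positive if and only if $(\alpha N+\beta\pi M)(\eta N/\pi+\lambda M)>N$. Apply the weighted arithmetic--geometric mean inequality to each factor:
\[
(\alpha N+\beta\pi M)\Bigl(\eta\frac N\pi+\lambda M\Bigr)\ge N^\alpha(\pi M)^\beta\Bigl(\frac N\pi\Bigr)^{\eta}M^\lambda
=N\cdot\frac{N^\beta M^{1-\beta}}{\pi^\beta}>N\cdot\frac M{\pi^\beta}.
\]
The same inequality gives $M\ge\pi^\beta$, which completes this case.

\smallskip
(b) Let $x=x^+$ and $y=y^-$. Then
\[
\frac{\eta x}{x-1}=\eta+\frac2{s^2-1},\qquad \frac1y=1+\frac{\eta(1-t)}t,\qquad \frac{\eta y}{1-y}=\frac t{1-t}.
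\]
Hence $R=R_1+R_2$, where
\[
R_1=\frac t{1-t^2}\left[1+\frac1x-\frac{1+t}s\right],\qquad R_2=\frac\eta t+\frac{2-2st-\eta s(1-t)}{t(s^2-1)}.
\]
Let $q=t(s-1)/(1-t)>0$. Since $x\le(1+s^2)/2\le s(s+1)/2$, the bracket in $R_1$ exceeds
\[
1+\frac2{s(s+1)}-\frac2s=\frac{s-1}{s+1}.
\]
Thus $(s+1)R_1>q/(1+t)>q/2$. The last numerator in $R_2$ equals $(2-\eta)(1-t)-(s-1)\bigl(2t+\eta(1-t)\bigr)$, so
\[
(s+1)R_2=\frac{2-\eta}q-2+\frac{\eta(s+t)}t\ \ge\ (2-\eta)\Bigl(\frac1q-1\Bigr).
\]
Adding the two bounds,
\[
(s+1)R>\frac q2+(2-\eta)\Bigl(\frac1q-1\Bigr)=\frac{\eta q}4+\frac{(2-\eta)(q-2)^2}{4q}>0.
\]

\medskip
\noindent{\sl Step 6: Equality.}
Suppose that \eqref{goal} holds with equality. By \eqref{links} and Steps 4 and 5, $s_k=s_l$ whenever $w_{kl}>0$. Then $d_k=D_k$ for all $k$, by \eqref{ident}. Each term of \eqref{goal} is now nonpositive, by \eqref{major} at $v=1/x_k$. So each term is zero:
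\[
f(D_k)=1+\lambda(x_k-1).
\]
If $\lambda=0$, this gives $D_k=1$. Suppose that $\lambda>0$ and $s_k\ne1$. If $D_k$ lies between $1$ and $s_k$, then \eqref{power} gives $f(D_k)\le x_k^\lambda<1+\lambda(x_k-1)$. Otherwise $D_k<1<s_k$, and $f(D_k)<1<1+\lambda(x_k-1)$. Both cases are contradictions. Hence $s_k=x_k=1$, and again $D_k=1$.\eproof

\bigskip
\noindent{\bf Proof of Proposition \ref{main}}:
Since $\E[x]$ is an average of values $f(s_k)$, there is $s^*>0$ with $f(s^*)=\E[x]$. Let $r=\min\{s^*,\bar r\}$ and $m=f(r)\le\E[x]$. Either $m=\E[x]$ or $\eps(r)=1$, so the right side of \eqref{keyineq} is zero. Lemma \ref{key} gives $T(m)\le m$, strictly if degrees are not all equal. Now apply \eqref{super}.\eproof

\bigskip
\noindent{\bf Proof of Proposition \ref{perception}}:
Because all $s_k\le\bar r$, both $x_k$ and $D_k$ are strictly increasing functions of $s_k$. We have
\[
z_k-x_k\ \ge\ \frac{x_k}{z_k}(z_k-x_k)=\frac1{p_kD_k}\sum_lw_{kl}(x_l-x_k).
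\]
Averaging and using the symmetry of $w$,
\[
\E[z]-\E[x]\ \ge\ \frac12\sum_{k,l}w_{kl}(x_l-x_k)\Bigl(\frac1{D_k}-\frac1{D_l}\Bigr)\ \ge\ 0.
\]
If the sum is zero, then linked positions have equal actions and exposures. In that case $d_k=D_k$, so they also have equal degrees.

For the second claim, \eqref{ident} gives
\[
\E[D]-\E[d]=\frac12\sum_{k,l}w_{kl}\frac{(x_k-x_l)^2}{x_kx_l}\ge0.
\]
Symmetry gives $\E[dx]=\E[s]=\E[Dx]$. As $D$ and $x$ are ordered alike, $\E[Dx]\ge\E[D]\E[x]\ge\E[d]\E[x]$. The first inequality is strict unless $x$ is constant, in which case $s$ and $d$ are constant too.\eproof

\bigskip
\noindent{\bf Proof of Proposition \ref{test}}:
(i) Suppose that $G_r(s,t)+G_r(t,s)>0$ with $r<\bar r$. Let $m=f(r)$ and
\[
d_0=r/f(r),\qquad d_1=s/f(t),\qquad d_2=t/f(s).
\]
The violation persists under small changes of $r$ and $s$. The ratio $d_1/d_2=sf(s)/(tf(t))$ is strictly increasing in $s$, and $d_0$ is strictly increasing in $r$. Perturbing first $s$ and then $r$, we may assume that $d_j=\omega n_j$ for some $\omega>0$ and positive integers $n_0,n_1,n_2$.

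Give each link weight $\omega$. Take a complete bipartite graph with $n_2$ agents on the first side and $n_1$ on the second, and add cliques of $n_0+1$ agents each. It is an equilibrium for the first side to play $f(s)$, the second side $f(t)$, and the cliques $m$.

Let $\delta$ be the population share of the bipartite block, which can be made arbitrarily small. Let $x_B$ and $T_B(\mu)$ be the averages of $x_k$ and $f(d_k\mu)$ within that block. The sizes of its two sides are proportional to $1/(sf(s))$ and $1/(tf(t))$. Hence
\[
\Delta:=T_B(m)-m-\bigl(1-\eps(r)\bigr)(x_B-m)>0.
\]
In the whole network, $\E[x]=m+\delta(x_B-m)$ and $T(\mu)=(1-\delta)f(d_0\mu)+\delta T_B(\mu)$. Since $d_0f'(d_0m)=\eps(r)$,
\[
T(\E[x])-\E[x]=\delta\Delta+o(\delta),
\]
which is positive for small $\delta$.

It remains to locate the lowest fixed point of $T$. Choose $\zeta\in(0,m)$ such that $d_0f'(d_0\mu)<1$ on $I=[m-\zeta,m+\zeta]$. Then $f(d_0(m+\zeta))<m+\zeta$. Also $f(d_0\mu)>\mu$ on $[0,m-\zeta]$, because $f(u)/u$ is strictly decreasing on $(0,r]$. For small $\delta$ we therefore have $T(\mu)>\mu$ on $[0,m-\zeta]$, $T'<1$ on $I$, $T(m+\zeta)<m+\zeta$, and $\E[x]\in I$. Together with $T(\E[x])>\E[x]$, these imply $\E[x]<m^{soc}<m+\zeta$.

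\smallskip
(ii) Necessity is part (i). For sufficiency it is enough to prove the weak inequality \eqref{keyineq} for $r<\bar r$. It extends to a finite $\bar r$ by continuity, and the proof of Proposition \ref{main} then gives $\E[x]\ge m^{soc}$. Let $L$ be the left side of \eqref{keyineq} minus the right side.

If $f$ is convex, \eqref{ident} and Jensen's inequality give $f(md_k)\le\sum_lQ_{kl}f(ms_k/x_l)$. So
\[
L\le\sum_{k,l}w_{kl}x_kx_l\,G_r(s_k,s_l)\le0,
\]
by symmetry and \eqref{P}.

If $f$ is concave, then $f(md_k)\le f(mD_k)+mf'(mD_k)(d_k-D_k)$. Put $c_k=mf'(mD_k)/x_k$. Using \eqref{ident},
\[
L\le\sum_kp_ks_kx_k\,G_r(s_k,s_k)+\frac12\sum_{k,l}w_{kl}(c_k-c_l)(x_k-x_l).
\]
The first sum is nonpositive by \eqref{P} at $s=t$. Since $\bar r=\infty$, both $D_k$ and $x_k$ increase with $s_k$, and so $c_k$ decreases with $s_k$. The second sum is therefore nonpositive as well.\eproof

\bigskip
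\noindent{\bf Proof of Proposition \ref{necessary}}:
By Proposition \ref{test}(i), condition \eqref{P} holds.

(i) Fix $r<\bar r$ and normalize. Write $\eta=\eps(1)$, $\lambda=1-\eta$ and $\kappa=\kappa(1)$. For $F(u)=f(e^u)$,
\[
F(u)=1+\eta u+\tfrac12\eta(1+\kappa)u^2+o(u^2),\qquad \log F(v)=\eta v+\tfrac12\eta(1+\kappa-\eta)v^2+o(v^2).
\]
The numerator of $G_1(e^u,e^v)$ is $F(u-\log F(v))-1-\lambda(F(u)-1)$, which equals
\[
\eta^2(u-v)+\tfrac12\eta^2\bigl[(1+\kappa)(u^2-2uv-\lambda v^2)+\eta v^2\bigr]+o(u^2+v^2).
\]
The reciprocal of the denominator is $1-(1+\eta)u+O(u^2)$. Taking $v=\rho u$ with $\rho=\pm1$ gives
\[
G_1(e^u,e^v)+G_1(e^v,e^u)=-\eta^2u^2\bigl[2(1-\eta\rho)+\kappa(2\rho-\eta)\bigr]+o(u^2).
\]
By \eqref{P} the bracket is nonnegative. The case $\rho=1$ is the lower bound and the case $\rho=-1$ is the upper bound.

\smallskip
(ii) Fix $r<\bar r$, $m=f(r)$ and $\eta=\eps(r)$. Let $q=1-\eta+\eta m/f(2r)\in(0,1)$. Condition \eqref{P} at $s=t=u$ gives
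\[
f\bigl(mu/f(u)\bigr)\le\eta m+(1-\eta)f(u)\le qf(u)\qquad\text{for all }u\ge2r.
\]
Start from $u_0=s\ge2r$, and set $u_{j+1}=mu_j/f(u_j)<u_j$ as long as $u_j\ge2r$. Let $\Lambda=\log(f(s)/f(0))$. Since $f(0)\le f(u_j)\le q^jf(s)$, the sequence falls below $2r$ within $\Lambda/\log(1/q)$ steps. Each step lowers $\log u_j$ by $\log(f(u_j)/m)\le\Lambda$. Hence $\log(s/(2r))\le\Lambda^2/\log(1/q)$, which yields the claim for any $c_0<\sqrt{\log(1/q)}$.\eproof

\bigskip
\noindent{\bf Proof of Corollary \ref{threshold}}:
Begin with (ii), and let $f=\theta+h$. Then $f$ and $h$ have the same curvature $\kappa$, and their elasticities satisfy $\eps_f\le\eps_h$. If $h$ is convex then $\kappa\ge0$. If $\eps_h$ is nondecreasing then $\kappa\ge\eps_h-1\ge\eps_f-1$. In either case $\kappa\le1$ implies \eqref{C}, and Proposition \ref{main} applies.

Conversely, fix $r>0$. As $\theta\to\infty$, $\eps_f\to0$ uniformly on $(0,r]$. Proposition \ref{necessary}(i) thus applies at $r$ for large $\theta$, and in the limit it gives $\kappa(r)\le1$.

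In (i), sufficiency is the case $h(s)=as^\gamma$. For necessity, $\kappa=\gamma-1$ is constant and $\eps(r)\to0$ as $r\to0$. Proposition \ref{necessary}(i) then gives $\gamma\le2$.\eproof

\end{document}
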